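# Self-Correction of Orthogonal Matching Pursuit for Sparse Subspace Clustering on Locally Independent Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse subspace clustering by orthogonal matching pursuit (OMP) has two kinds of guarantees. If the subspaces are incoherent, OMP never selects a point from a wrong subspace. If they are all jointly independent, it may select wrong points, but their coefficients eventually vanish. We develop a quantitative theory of the second mechanism and show that local independence is enough for it. Suppose that $N$ points are drawn uniformly from $d$-dimensional subspaces, at least $2d+C\log N$ from each. If every $C_\sigma\log^3N$ of the subspaces are independent, with smallest singular value at least a fixed $\sigma>0$, then with high probability OMP gives a subspace-preserving representation of every point in $O(d\log^2N)$ iterations. The subspaces may be nearly parallel and may far outnumber the ambient dimension. We also prove an approximate version under Gaussian noise. For deterministic data we give a bound on the number of wrong selections that is attained up to a constant factor. It can be quadratic in $d$ even for well-conditioned independent subspaces.

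## 1. Introduction

Face images under changing illumination and feature trajectories of rigid motions are commonly modeled by a union of low-dimensional subspaces, one for each class. Formally, we are given unit vectors $X=[x_1,\dots,x_N]$ in $\mathbb R^D$, each lying in one of $n$ unknown subspaces $S_1,\dots,S_n$. *Subspace clustering* asks which points share a subspace.

Sparse subspace clustering (SSC) [1] writes each point as a sparse combination of the others, using basis pursuit (BP) or, at much lower cost, orthogonal matching pursuit [2, 3]. The central question is when this combination uses only points of the same subspace.

**Two Kinds of Guarantees.** You, Robinson and Vidal [3] gave two answers for OMP. The first assumes *incoherence*: points of other subspaces are so weakly correlated with the residuals that they are never selected. The second assumes that all $n$ subspaces are *independent*. OMP may then select wrong points, but the final least squares fit gives them zero weight. We call this *self-correction*.

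Each answer has a serious restriction. Incoherence excludes nearby subspaces unless the sampling is extremely dense, whereas the smallest principal angles in the standard motion and face benchmarks are below about $20^\circ$ [1]. Independence allows any angles, but at most $D/d$ subspaces of dimension $d$. Moreover, the independence theorem says nothing about noise, and it bounds the number of iterations only by the rank of $X$. Thus it was unclear whether OMP is fast, or even correct, when the subspaces are both numerous and close together.

**Paper Contributions.** We analyze OMP by counting its wrong selections. Specifically, we show that:

1. For **deterministic** data on independent subspaces, OMP makes at most $r^{-2}\sum_l\cot^2\theta_l$ wrong selections. Here $r$ is the inradius of the correct points, and the $\theta_l$ are the principal angles between their subspace and the sum of the others. The bound extends to dependent subspaces, and there are examples that attain it within a factor of $32$.

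2. For uniformly **random** data on subspaces of equal dimension $d$, with at least $2d+C\log N$ points each, it suffices that every $L$ subspaces be independent with smallest singular value $\sigma$, where $\sigma^4L\ge C\log^3N$. OMP then stops within $O(\sigma^{-2}d\log^2N)$ iterations. This is the main result (Theorem 5). An $L$ of order $\log N/\log\log N$ does not always suffice.

3. Under Gaussian **noise** as large as a small constant times $\sigma$, the wrong coefficients remain small. This requires a correlation-based stopping rule and sufficiently large $L$ and $D$.

**Related work.** Guarantees for OMP on dependent subspaces appear in [2–6]. All of them proceed by excluding wrong selections. To our knowledge, Theorem 1 of [3] is the only earlier subspace-preserving guarantee for OMP that permits them. In ordinary sparse recovery, Zhang [7] showed that OMP recovers a $d$-sparse vector in $O(d)$ iterations, wrong selections included, under a restricted isometry condition. That condition fails here, since any $d+1$ points of one subspace are dependent. Theorem 3 shows that the conclusion can fail too.

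Our proofs use several known ideas. Local independence is the lower half of the block restricted isometry property [8]. The trace potential in Lemma 1 resembles the barrier of [9], and the recursion in Lemma 2 comes from greedy approximation [10]. The coupling in Theorem 4 is a leave-one-out variant of those in [3, 11]. We also use Maurey's sampling argument [12].

## 2. SSC by Orthogonal Matching Pursuit

Fix a data point $x=x_j$, and let $S$ be its subspace, of dimension $d$. We call the other points of its class *correct* and all remaining points *wrong*. A coefficient vector splits accordingly as $\mathbf c=\mathbf c_++\mathbf c_-$.

**Definition 1.** A representation $x=X\mathbf c$ with $c_j=0$ is *subspace preserving* if $\mathbf c_-=0$.

Write $P_A$ for the orthogonal projection onto the span of $A$. Except in Section 3.4, OMP runs until its residual is zero, as in the analysis of [3].

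> **Algorithm 1: OMP for the point $x=x_j$**
>
> 1. Set $A=\emptyset$ and $q=x$.
> 2. While $q\neq0$, add to $A$ the point $x_l$, $l\ne j$, that maximizes $|\langle x_l,q\rangle|$, with ties broken by index. Then set $q=(I-P_A)x$.
> 3. Return the least squares coefficients of $x$ on $A$.

Let $r$ be the inradius, within $S$, of the symmetrized convex hull of the correct points. We assume $r>0$. For every vector $q$,
$$
\max_{a\text{ correct}}|\langle a,q\rangle|\ \ge\ r\|P_Sq\|. \tag{1}
$$

A nonzero residual satisfies $\langle q,x\rangle=\|q\|^2>0$, so the right side of (1) is positive. Hence the selected points are linearly independent, at most $d$ of them are correct, and OMP terminates.

Let $F$ be the set of wrong points selected. At termination, $X\mathbf c_-=x-X\mathbf c_+$ lies in $S\cap\operatorname{span}F$. This gives the observation behind Theorem 1 of [3]:
$$
S\cap\operatorname{span}F=\{0\}\quad\Longrightarrow\quad\text{the output is subspace preserving.} \tag{2}
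$$

## 3. Theoretical Analysis of Self-Correction

We treat deterministic data first, then random data, and finally noise. Logarithms are natural and $N\ge3$. The symbols $C$ and $c_0$ denote large and small positive absolute constants, which may change between occurrences. Complete proofs are in the Appendices.

### 3.1. Independent Deterministic Subspace Model

**Definition 2.** For a set $F\subset\mathbb R^D$, let $M_F$ be the operator $P_S(I-P_F)$ restricted to $S$. Its eigenvalues are $\sin^2\theta_1,\dots,\sin^2\theta_d$, where the $\theta_l$ are the principal angles from $S$ to $\operatorname{span}F$. Put
$$
\tau(F)=\sum_{l=1}^d\cot^2\theta_l=\operatorname{tr}M_F^{-1}-d,
$$
with $\tau(F)=\infty$ if $M_F$ is singular.

A wrong point is selected only if it does at least as well as every correct point. This forces it to move the span of the wrong points toward $S$ by a definite amount.

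**Lemma 1.** *For any subspaces and at any iteration, the set $F$ of wrong points selected so far satisfies $|F|\,r^2\le\tau(F)$.*

*Proof (sketch).* A wrong selection changes $M_F$ to $M_F-gg^\top$, and (1) implies $\|M_F^{-1}g\|\ge r$. The trace of the inverse therefore grows by at least $r^2$. ∎

**Theorem 1.** *Suppose the subspaces are independent, and let $V$ be the sum of those other than $S$. Then OMP makes at most $\tau(V)/r^2$ wrong selections. It returns a subspace-preserving representation within $d+\tau(V)/r^2$ iterations.*

The other subspaces enter only through the angles between $S$ and $V$. The number and position of their points play no role.

### 3.2. Arbitrary Deterministic Subspace Model

If OMP makes few wrong selections, only small sets of wrong points need to stay away from $S$.

**Definition 3.** For an integer $K\ge1$, let $s(K)$ be the smallest distance from a unit vector of $S$ to the span of at most $K$ wrong points.

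**Theorem 2.** *OMP makes fewer than $K$ wrong selections, and its output is subspace preserving, if*
$$
K\,r^2s(K)^2\ \ge\ d. \tag{3}
$$

For independent subspaces, $s(K)$ is bounded below, so (3) holds for large $K$. But (3) can also hold when the wrong points span all of $\mathbb R^D$.

A well-spread set of $O(d)$ points has $r$ of order $d^{-1/2}$, in which case (3) asks for $K$ of order $d^2$. In view of [7], one might expect order $d$ to suffice. It does not.

**Theorem 3.** *Let $d\ge32$. There are data sets with $2d$ correct points and $r\ge d^{-1/2}$ of each of the following kinds.*

*(a) For any integer $m\ge1$: the subspaces are independent, and OMP makes exactly $m(d-2)\ge\tau(V)/(32r^2)$ wrong selections. For $m=\lfloor d/32\rfloor$ this is at least $d^2/70$, although all angles between $S$ and $V$ are at least $45^\circ$.*

*(b) Some $K$ satisfies $s(K)^2\ge1/11$ and $Kr^2s(K)^2\ge d/1600$, yet the output of OMP is not subspace preserving.*

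Thus Theorems 1 and 2 can be improved by at most constant factors in general. Part (b) concerns exact preservation: the wrong coefficients in the example are nonzero but very small.

In these examples, each correct selection removes almost all of the part of $x$ that earlier correct selections left unexplained. The next lemma shows that such large drops are the only source of the factor $d$.

Let $T$ be the span of the correct points selected so far, and let $p=\|(I-P_T)x\|$. Define $\omega_k\in[0,1]$ by letting the $k$th correct selection multiply $p^2$ by $1-\omega_k$.

**Lemma 2.** *If OMP makes at least $K$ wrong selections, then*
$$
K\,r^2s(K)^2\ \le\ 1+\sum_k\omega_k .
$$

*Proof (sketch).* The ratio $p^2/\|q\|^2$ is at most $s(K)^{-2}$. A wrong selection raises it by at least $r^2$, and the $k$th correct selection lowers it by at most $\omega_ks(K)^{-2}$. ∎

### 3.3. Locally Independent Subspaces with Random Data

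The wrong points influence which correct points are selected. However, the residuals do not depend on a given point until it is selected. For random data this keeps $\sum_k\omega_k$ small.

**Theorem 4.** *Let the $N_i>d$ points of $S=S_i$ be independent and uniform on its unit sphere. Let the remaining points be arbitrary but independent of them. With probability at least $1-2N_i/N^2$, the following holds for every point of $S_i$ and every $K$. If*
$$
K\,r^2s(K)^2\ >\ 9\log N\,\log(ed), \tag{4}
$$
*then OMP makes fewer than $K$ wrong selections and its output is subspace preserving.*

We now replace $s(K)$ by a property of the subspaces alone.

**Definition 4.** The *local independence constant* $\sigma_L$ is the largest $\sigma\ge0$ such that
$$
\Big\|\sum_{i\in I}v_i\Big\|^2\ \ge\ \sigma^2\sum_{i\in I}\|v_i\|^2\qquad\text{whenever }|I|\le L\text{ and }v_i\in S_i .
$$

Thus $\sigma_L\le1$, and $\sigma_L>0$ exactly when every collection of at most $L$ subspaces is independent.

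In the rest of this section we use the *semi-random model* of [13]. The subspaces are fixed and have dimension $d$. Each $S_i$ carries $N_i$ points that are uniform on its unit sphere, and all points are independent.

A set of $K$ points may meet $K$ different subspaces, so the obvious bound is $s(K)\ge\sigma_{K+1}$. For random points, the required order of independence is smaller by a factor of about $d/\log N$.

**Lemma 3.** *In the semi-random model, let $K\ge d$ and $\sigma_L^2Ld\ge CK\log N$. With probability at least $1-1/N$, every subspace has $s(K)\ge\sigma_L/4$.*

*Proof (sketch).* In a sparse combination, few classes contribute a large vector or many points. These are handled by Definition 4. The other classes contribute a Gaussian vector. By sampling subspaces from its covariance, we show that it is very unlikely either to be small or to cancel the first part. ∎

**Theorem 5 (Main result).** *In the semi-random model, suppose that $N_i\ge2d+C\log N$ for all $i$, and that for some $L$,*
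$$
\sigma_L^4\,L\ \ge\ C\log^2N\,\log(ed). \tag{5}
$$
*With probability at least $1-4/N$, OMP gives a subspace-preserving representation of every data point within*
$$
C\sigma_L^{-2}\,d\,\log N\,\log(ed)
$$
*iterations.*

Independent subspaces satisfy (5), because $\sigma_L=\sigma_n$ for $L\ge n$. For fixed $\sigma_L$, the iteration count is optimal up to logarithms, since an exact representation almost surely needs $d$ points.

Condition (5) also covers subspaces that are neither independent nor incoherent. Fix any small angle $\phi>0$. Choose unit vectors $b_1,\dots,b_n\in\mathbb R^m$ of which any $L$ have smallest singular value at least $1/2$. Random vectors achieve this with $m=O(L\log n)$. Put
$$
S_i=(\cos\phi,\ \sin\phi\cdot b_i)\otimes\mathbb R^d .
$$
All principal angles between any two of these subspaces are at most $2\phi$, and $\sigma_L\ge\frac12\sin\phi$. Theorem 5 therefore applies to arbitrarily many nearly parallel subspaces in dimension $D=O_\phi(d\log^4N)$.

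Theorem 5 yields the exact clustering as well. Almost surely, the support of each representation spans its subspace, and the data points in that span form its class. Hence $n$ runs of OMP recover all labels. Labeling by spans is a known post-processing step [1, 14].

The order $L$ does have to grow with $N$.

**Proposition 1.** *There are instances of the semi-random model with $N\to\infty$ that meet the sampling requirement of Theorem 5 and have $\sigma_L\ge1/2$ for some $L\ge c_0\log N/\log\log N$, but on which, with probability tending to one, OMP selects no correct point for a given $x$.*

### 3.4. Noisy Data

Suppose we observe $y_j=x_j+z_j$, where the $z_j\sim\mathcal N(0,\nu^2I/D)$ are independent of each other and of $X$. We run OMP on the points $y_j$ and stop as soon as $\max_{l\neq j}|\langle y_l,q\rangle|\le\lambda\|q\|$.

**Theorem 6.** *Assume the semi-random model with $N_i\ge2d+C\log N$ for all $i$. Let $0<\eta\le c_0$ and $0<\nu\le\eta\sigma_L$. Set $\lambda=\eta\sigma_L/\sqrt d$ and $K=\lceil5\lambda^{-2}\log(2/\nu)\rceil$, and suppose that*
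$$
\sigma_L^2Ld\ge CK\log N,\qquad \eta^2D\ge C(K+\log N)\log N .
$$
*With probability at least $1-3/N$, for every $j$, OMP stops in fewer than $K$ iterations and*
$$
\|\mathbf c_-\|_2+\|x_j-X\mathbf c_+\|_2\ \le\ C\eta\,(1+\|\mathbf c_+\|_2).
$$

The first term says that the wrong coefficients are small. The second says that the correct points alone approximate the clean signal.

For fixed $\eta$, $\sigma_L$ and $\nu$, the theorem needs $L$ of order $\log N$ and $D$ of order $(d+\log N)\log N$, and it gives $O(d)$ iterations. The admissible noise level does not decrease with $d$ or $N$.

## 4. Relationships with Other Methods

**Basis Pursuit.** BP minimizes $\|\mathbf c\|_1$ subject to $x=X\mathbf c$ and $c_j=0$. The authors of [3] point out that their condition for OMP is not directly comparable with the condition for BP in [13]. The quantity $Kr^2s(K)^2$ puts both methods on one scale.

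**Proposition 2.** *If $Kr^2s(K)^2>1$ for some $K$, then every BP solution is subspace preserving.*

*Proof.* Suppose $\mathbf c_-\ne0$, and put $v=X\mathbf c_-\in S$. The correct points represent $v$ at $\ell_1$ cost at most $\|v\|/r$. Optimality therefore gives $0<\|\mathbf c_-\|_1\le\|v\|/r$.

Sample $K$ wrong points independently, with probabilities proportional to the entries of $|\mathbf c_-|$. Their signed average, multiplied by $\|\mathbf c_-\|_1$, has mean $v$ and variance at most $\|\mathbf c_-\|_1^2/K$. Hence $s(K)^2\|v\|^2\le\|v\|^2/(Kr^2)$, a contradiction. ∎

| Method and data | Sufficient value of $Kr^2s(K)^2$ |
|---|---|
| BP, arbitrary data | more than $1$ |
| OMP, arbitrary data | at least $d$, while $d/1600$ is not enough |
| OMP, random correct points | more than $9\log N\log(ed)$ |

In the worst case, the methods differ by a factor of order $d$ on this scale. In particular, for $d>1600$, BP succeeds on the data of Theorem 3(b), where OMP fails. For random data the two sufficient conditions differ only by logarithms. Proposition 2 also extends the subspace-preserving conclusion of Theorem 5 to BP.

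**Affinity Conditions.** The affinity of two subspaces is the root mean square cosine of their principal angles. The semi-random guarantees for BP [13] and OMP [5, 6] require it to be $O(1/\sqrt{\log N})$ or smaller. The guarantee for the greedy method of [15] requires $O(1/\sqrt{\log(nd)})$. A constant affinity is allowed in [16], for a different algorithm.

Theorem 5 allows all affinities to be as close to one as desired. The conditions are complementary, however: affinity conditions allow intersecting subspaces, and (5) does not.

## 5. Conclusion and Future Work

Self-correction in OMP can be quantified, and it does not need global independence. For uniform data, well-conditioned independence of polylogarithmically many subspaces at a time gives subspace-preserving representations in a number of iterations nearly linear in $d$. For worst-case data, a quadratic number of iterations can be necessary.

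Several questions remain. The order of independence needed in Theorem 5 lies between $\log N/\log\log N$ and $\log^3N$. We have not shown that the affinity graph is connected within each class when wrong selections occur, and Theorem 6 bounds coefficients rather than clustering error. The constants are not optimized, and we report no experiments.

# Appendices

We use two standard facts.

**(G)** If $m\ge k$, all singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt m$, with probability at least $1-2e^{-t^2/2}$ [17].

**(S)** If $\xi$ is uniform on the unit sphere of $\mathbb R^m$ and $\|u\|=1$, then $\mathbb P(\langle u,\xi\rangle^2>t/m)\le2e^{-t/2}$ [18].

## A. Proof of Lemma 1 and Theorems 1 and 2

We have $\tau(\emptyset)=0$, and $\tau$ is nondecreasing in the span of its argument. It therefore suffices to show that selecting a wrong point $a$ raises $\tau$ by at least $r^2$ whenever $\tau(F\cup\{a\})<\infty$.

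Write $M=M_F$. The current residual $q\neq0$ lies in $S+\operatorname{span}F$ and is orthogonal to $F$. Hence $q=(I-P_F)v$ for some nonzero $v\in S$, and $P_Sq=Mv\ne0$.

Write $(I-P_F)a=\beta f$ with $\|f\|=1$ and $0<\beta\le1$, and put $g=P_Sf$. Then
$$
M_{F\cup\{a\}}=M-gg^\top,\qquad \langle a,q\rangle=\beta\langle g,v\rangle .
$$
Since $a$ was selected, (1) gives
$$
r\|Mv\|\le|\langle g,v\rangle|=|\langle M^{-1}g,Mv\rangle|\le\|M^{-1}g\|\,\|Mv\| .
$$
So $\|M^{-1}g\|\ge r$. As $M-gg^\top$ is positive definite, $0\le g^\top M^{-1}g<1$. The Sherman–Morrison formula gives
$$
\operatorname{tr}(M-gg^\top)^{-1}-\operatorname{tr}M^{-1}=\frac{\|M^{-1}g\|^2}{1-g^\top M^{-1}g}\ \ge\ r^2 .
$$
This proves Lemma 1.

Theorem 1 follows from $\tau(F)\le\tau(V)<\infty$ and (2).

For Theorem 2, suppose that $K$ wrong selections occur, and let $F$ consist of the first $K$. Then $Kr^2\le\tau(F)\le d\,(s(K)^{-2}-1)$, which contradicts (3). So fewer than $K$ occur, and (2) applies because $s(K)>0$. ∎

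## B. Proof of Theorem 3

**Construction.** Put $t=2/\sqrt d$, so that $4t^2\le1/2$. Define $\alpha_0=1$ and, for $1\le l\le m$,
$$
\gamma_l=2t\alpha_{l-1},\qquad \alpha_l=\alpha_{l-1}-\gamma_l^2 .
$$
Both sequences are positive and strictly decreasing, and
$$
\frac1{\alpha_l}-\frac1{\alpha_{l-1}}=\frac{4t^2}{1-4t^2\alpha_{l-1}}\le\frac{32}{d}. \tag{B.1}
$$

Take orthonormal vectors $e_0$, $e_{d-1}$ and $f_{k,l}$, for $1\le k\le d-2$ and $0\le l\le m$. Set
$$
e_k=\sqrt{\alpha_m}\,f_{k,0}+\sum_{l=1}^m\gamma_lf_{k,l}\qquad(1\le k\le d-2).
$$
Then $e_0,\dots,e_{d-1}$ are orthonormal. Let $S$ be their span, and note that $P_Sf_{k,l}=\gamma_le_k$ for $l\ge1$.

The correct points are:

- the vector $e_0$;
- the vectors $a_k=\sqrt{1-t^2}\,e_0+te_k$, for $1\le k\le d-1$;
- an orthonormal basis $h_1,\dots,h_d$ of $S$ with all $|\langle h_l,e_k\rangle|\le\sqrt{2/d}$, such as the discrete cosine basis.

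The last group ensures $r\ge d^{-1/2}$.

The wrong points are the $f_{k,l}$ with $l\ge1$. Grouped by $l$, they span $m$ subspaces which, together with $S$, are independent. Finally, let $x$ be the unit vector proportional to $\sum_{k=0}^{d-1}\epsilon^ke_k$, where $\epsilon>0$ is sufficiently small in terms of $d$ and $m$.

**Part (a).** OMP first selects $e_0$. We claim that it then runs through stages $k=1,\dots,d-2$, selecting $f_{k,1},\dots,f_{k,m},a_k$ in stage $k$.

At the start of stage $k$, the selected points span $e_0,\dots,e_{k-1}$ and the wrong points of the earlier stages. The residual is thus proportional to $\sum_{k'\ge k}\epsilon^{k'}e_{k'}$. After $f_{k,1},\dots,f_{k,l}$ have been selected, it is proportional to
$$
e_k-\sum_{l'=1}^l\gamma_{l'}f_{k,l'}+O(\epsilon), \tag{B.2}
$$
whose projection onto $S$ is $\alpha_le_k+O(\epsilon)$. Up to $O(\epsilon)$, the absolute correlations with (B.2) are:

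- $\gamma_{l'}$ for $f_{k,l'}$ with $l'>l$;
- $t\alpha_l$ for $a_k$;
- at most $\sqrt{2/d}\,\alpha_l<t\alpha_l$ for each of $h_1,\dots,h_d$;
- zero for all other points.

If $l<m$, the largest is $\gamma_{l+1}=2t\alpha_l$. If $l=m$, it is $t\alpha_m$. This proves the claim. After the last stage, OMP selects $a_{d-1}$ and stops.

The number of wrong selections is $m(d-2)$. The operator $M_V$ has eigenvalue $\alpha_m$ with multiplicity $d-2$, and its other eigenvalues are $1$. By (B.1),
$$
\tau(V)\le 32m(d-2)/d\le32r^2\,m(d-2).
$$
For $m=\lfloor d/32\rfloor$, we have $\alpha_m\ge1/2$. Also $m\ge d/63$, so $m(d-2)\ge d^2/70$.

**Part (b).** Keep $m=\lfloor d/32\rfloor$, and let $V$ still denote the span of the wrong points above. Put $R=m(d-2)$. Add one more wrong point, on a line of its own:
$$
b=\frac{e_{d-1}+w}{\sqrt2},\qquad w=\frac1{\sqrt R}\sum_{k=1}^{d-2}\sum_{l=1}^m(-1)^lf_{k,l}.
$$
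It is orthogonal to $e_0$. Up to $O(\epsilon)$, its correlation with (B.2) is an alternating sum. This has absolute value at most $\gamma_{l+1}/\sqrt{2R}$ if $l<m$, and is zero if $l=m$. The first selection and all the stages are therefore unchanged.

After the stages, the residual is proportional to $e_{d-1}$, and OMP selects $b$ because $1/\sqrt2>t$. Since $e_{d-1}=\sqrt2\,b-w$, the residual becomes zero. The coefficient of $b$ is nonzero, so the output is not subspace preserving.

It remains to bound $s(K)$ for $K=\lfloor R/2\rfloor\ge d^2/140$. Write a unit vector of $S$ as $v+\mu e_{d-1}$ with $v\perp e_{d-1}$. Write a combination of at most $K$ wrong points as $\beta(e_{d-1}+w)+f$, where $f$ involves at most $K$ of the $f_{k,l}$. Their distance $\delta$ satisfies
$$
\delta^2=(\mu-\beta)^2+\|v-(\beta w+f)\|^2 .
$$
The angles between $S$ and $V$ are at least $45^\circ$, so both $\|v\|$ and $\|\beta w+f\|$ are at most $\sqrt2\,\delta$. Also $\|\beta w+f\|\ge|\beta|/\sqrt2$, since $f$ affects at most half the coordinates of $w$.

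Hence $|\beta|\le2\delta$ and $|\mu|\le3\delta$, so $1=\|v\|^2+\mu^2\le11\delta^2$. Thus $s(K)^2\ge1/11$ and $Kr^2s(K)^2\ge d/1600$. ∎

## C. Proof of Lemma 2 and Theorem 4

**Lemma 2.** Put $s=s(K)$. We may assume $s>0$. Consider the run up to and including the $K$th wrong selection. Throughout it $p>0$, since otherwise OMP would already have stopped.

The residual is a vector of $x+T\subset S$ minus a combination of at most $K$ wrong points. Hence $\|q\|\ge sp$, and
$$
\Phi:=p^2/\|q\|^2\le s^{-2}.
$$

Since $q\perp T$, we have $\|q\|^2=\langle q,(I-P_T)x\rangle\le p\,\|P_Sq\|$. By (1), the next selected point $a$ and the next residual $q'$ satisfy
$$
\|q'\|^2\le\|q\|^2-\langle a,q\rangle^2\le\|q\|^2(1-r^2/\Phi).
$$
A wrong selection leaves $p$ unchanged, so it gives $\Phi'\ge\Phi/(1-r^2/\Phi)\ge\Phi+r^2$. The $k$th correct selection does not increase $\|q\|$, so it gives $\Phi'\ge(1-\omega_k)\Phi\ge\Phi-\omega_ks^{-2}$.

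Initially $\Phi=1$. Summing the changes yields $s^{-2}\ge1+Kr^2-s^{-2}\sum_k\omega_k$. ∎

**Theorem 4.** Fix two distinct data points $x,a$ of $S_i$ and an integer $0\le k<d$. Run OMP for $x$ with $a$ deleted from the dictionary. This run is independent of $a$.

If it makes at least $k$ correct selections, let $T$ be the span of the first $k$. If also $x\notin T$, let $u$ and $\xi$ be the unit vectors along $(I-P_T)x$ and $(I-P_T)a$. Conditionally on all points except $a$, the vector $\xi$ is uniform on the unit sphere of $S\cap T^\perp$, which has dimension $d-k$. By (S),
$$
\langle u,\xi\rangle^2\le\frac{8\log N}{d-k} \tag{C.1}
$$
except with probability $2N^{-4}$. There are at most $N_iN^2$ triples $(x,a,k)$. So (C.1) holds for all triples for which it is defined, with probability at least $1-2N_i/N^2$.

The actual run agrees with the run without $a$ until $a$ is selected. Thus, if $a$ is its $(k+1)$st correct selection, then $\omega_{k+1}=\langle u,\xi\rangle^2$. Therefore
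$$
1+\sum_k\omega_k\le1+8\log N\sum_{m=1}^d\frac1m\le9\log N\,\log(ed).
$$
Under (4), Lemma 2 excludes $K$ wrong selections, and (2) completes the proof. ∎

## D. Proof of Lemma 3

Write $\sigma=\sigma_L$. If $L\ge n$, then $s(K)\ge\sigma$ by definition. So assume $L<n\le N$. The hypothesis then implies $\sigma^2\ge1/N$. Put $\ell=\lfloor L/4\rfloor$.

Rescaling points does not change their spans. We may therefore take the points of $S_k$ to be the columns of $U_kG_k$, where $U_k$ is an orthonormal basis of $S_k$ and $G_k$ has independent $\mathcal N(0,1/d)$ entries.

Let $\kappa=d/(C_1\log N)$, with $C_1$ a large absolute constant. Let $\mathcal E$ be the event that
$$
\tfrac12\|t\|^2\le\|G_kt\|^2\le2\|t\|^2
$$
for all $k$ and all $t$ with at most $\kappa$ nonzero entries. If $\kappa<1$, this is vacuous. Otherwise $d\ge C_1\log N$, and (G) with a union bound gives
$$
\mathbb P(\mathcal E^c)\le2N^{\kappa+1}e^{-d/200}\le1/(2N).
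$$

**Step 1: heavy and light classes.** Fix a class $i$ and a set $F$ of at most $K$ points outside it. Let $F_k$ be the part of $F$ in class $k$. Consider $z=\sum_kv_k$, where $v_i\in S_i$, $v_k\in\operatorname{span}F_k$ for $k\ne i$, and $\sum_k\|v_k\|^2=1$. Since $\|v_i\|\le1$, it suffices to show that always $\|z\|\ge\sigma/4$.

Call $k$ *heavy* if $k=i$, or $|F_k|>\kappa$, or $\|v_k\|^2>1/\ell$. Call the other classes met by $F$ *light*. If $C$ is large enough, the set $H$ of heavy classes satisfies $|H|\le1+K/\kappa+\ell\le3\ell$.

For light $k$, write $v_k=U_kG_kt_k$ with $t_k$ supported on $F_k$. Put
$$
A=\sum_{k\in H}\|v_k\|^2,\qquad W=\sum_{k\text{ light}}\|t_k\|^2 .
$$
On $\mathcal E$,
$$
\|t_k\|^2\le2/\ell,\qquad A\le1,\qquad W\le2,\qquad A+W\ge1/2 . \tag{D.1}
$$

**Step 2: one choice of parameters.** Fix $i$, $F$ and $H$ with $|H|\le3\ell$, and condition on $(G_k)_{k\in H}$. Fix heavy vectors $v_k$ and light coefficients $t_k$ satisfying (D.1). Define
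$$
h=\sum_{k\in H}v_k,\qquad \pi_k=\frac{\ell\|t_k\|^2}{2},\qquad Q=\sum_{k\text{ light}}\pi_kP_{S_k}.
$$
Then $0\le\pi_k\le1$ and $\sum_k\pi_k=\ell W/2\le\ell$. The vector $z$ is Gaussian with mean $h$ and covariance $2Q/(\ell d)$. Consequently,
$$
\mathbb E\,e^{-\ell d\|z\|^2/4}=\det(I+Q)^{-1/2}\exp\!\Big(-\frac{\ell d}{4}\,h^\top(I+Q)^{-1}h\Big). \tag{D.2}
$$
We bound the two factors separately.

The polytope $\{\pi:0\le\pi_k\le1,\ \sum_k\pi_k\le\ell\}$ has integral vertices. Hence there is a random set $J$ of at most $\ell$ light classes with $\mathbb P(k\in J)=\pi_k$. By Definition 4, the operator $\sum_{k\in J}P_{S_k}$ has $|J|d$ eigenvalues that are at least $\sigma^2$. Concavity of $\log\det$ gives
$$
\log\det(I+Q)\ \ge\ \mathbb E|J|\cdot d\log(1+\sigma^2)\ \ge\ \ell d\sigma^2W/4 .
$$

For the second factor, use the ridge regression identity
$$
h^\top(I+Q)^{-1}h=\min_{u_k\in S_k}\Big\{\Big\|h+\sum_{k\text{ light}}\pi_ku_k\Big\|^2+\sum_{k\text{ light}}\pi_k\|u_k\|^2\Big\}.
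$$
Given the $u_k$, let $\zeta$ be a sum of $\ell$ independent vectors, each equal to $u_k$ with probability $\pi_k/\ell$ and to zero with the remaining probability. Its mean is $\sum_k\pi_ku_k$, and its variance is at most $\sum_k\pi_k\|u_k\|^2$. So the expression in braces is at least $\mathbb E\|h+\zeta\|^2$.

The vector $h+\zeta$ involves at most $4\ell\le L$ subspaces, and its heavy components are the $v_k$. Thus $\|h+\zeta\|^2\ge\sigma^2A$, and
$$
h^\top(I+Q)^{-1}h\ \ge\ \sigma^2A .
$$

By (D.1), the right side of (D.2) is at most $e^{-\ell d\sigma^2/16}$. Markov's inequality yields
$$
\mathbb P\big(\|z\|^2\le\sigma^2/8\big)\le e^{-\ell d\sigma^2/32}. \tag{D.3}
$$

**Step 3: union bound.** Under the same conditioning, the parameters satisfying (D.1) form a fixed subset of a ball of radius $\sqrt3$, in dimension at most $K+d\le2K$. Take a net inside this subset with mesh $\sigma/(10\sqrt{2N})$. Since $\sigma^2\ge1/N$, it can be chosen with $N^{O(K)}$ elements.

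There are also $N^{O(K)}$ choices of $(i,F,H)$, because $H\setminus\{i\}$ consists of classes met by $F$. By (D.3) and the hypothesis, $\|z\|\ge\sigma/\sqrt8$ at every point of every net, with probability at least $1-1/(2N)$.

On $\mathcal E$, the linear map from the parameters to $z$ has norm at most $\sqrt{2N}$. Hence $\|z\|\ge\sigma/\sqrt8-\sigma/10>\sigma/4$ for all parameters satisfying (D.1). ∎

## E. Proof of Theorem 5 and Proposition 1

Put $m_0=2d+\lceil600\log N\rceil$.

**Lemma 4.** *Suppose every $N_i>m_0$. With probability at least $1-1/N$, the following holds for every data point. Each $v$ in its subspace equals $X\mathbf b$, where $\mathbf b$ is supported on at most $m_0$ correct points and*
$$
\|\mathbf b\|_1\le12\sqrt d\,\|v\|,\qquad\|\mathbf b\|_2\le12\|v\| .
$$
*In particular, $r\ge1/(12\sqrt d)$.*

*Proof.* In coordinates on $S$, write the first $m_0$ correct points as $g_l/\|g_l\|$, where $G=[g_l]$ is standard Gaussian. By (G), the singular values of $G$ lie in $[\sqrt{m_0}/6,\,2\sqrt{m_0}]$, except with probability $2e^{-m_0/200}\le2N^{-3}$.

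Let $\beta=G^\dagger v$ and $b_l=\beta_l\|g_l\|$. Then $\|\beta\|\le6\|v\|/\sqrt{m_0}$. The bounds follow from $\|\mathbf b\|_1\le\|\beta\|\,\|G\|_F$ and $\|\mathbf b\|_2\le\|\beta\|\,\|G\|_{\rm op}$. Take a union bound over the $N$ data points. ∎

**Theorem 5.** Let $K$ be the smallest integer exceeding
$$
9\cdot144\cdot16\;\sigma_L^{-2}\,d\log N\log(ed).
$$
By (5), Lemma 3 applies to this $K$. Together with Lemma 4, it gives (4) for every data point, with probability at least $1-2/N$.

Apply Theorem 4 to each class. These failure probabilities sum to at most $2/N$. Every output is then subspace preserving, and every run has fewer than $d+K$ iterations. ∎

**Proposition 1.** Let $d\to\infty$ and $n=\lceil e^d\rceil$. Let each $N_i$ be a sufficiently large constant multiple of $d$, so that $\log N\sim d$ and the sampling requirement holds. Put $L=\lfloor\delta d/\log d\rfloor$ for a small constant $\delta>0$, and $D=\lceil CLd\rceil$.

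Take the $S_i$ to be the ranges of independent $D\times d$ matrices with $\mathcal N(0,1/D)$ entries. By (G) and a union bound, with probability tending to one, every concatenation of $L$ of these matrices has singular values in $[2/3,4/3]$. Then $\sigma_L\ge1/2$.

We use the following inradius bound, in the form given in [13]. For $\rho_0<\rho<e^{D/2}$, with $\rho_0$ an absolute constant, the symmetrized hull of $\rho D$ independent uniform unit vectors in $\mathbb R^D$ has inradius at least $\frac14\sqrt{(\log\rho)/D}$, except with probability $e^{-\sqrt\rho D}$. Apply it to one point from each wrong class. Every $q\in\mathbb R^D$ then has absolute correlation at least $c_0\|q\|/\sqrt L$ with some wrong point.

Now run OMP for $x$ with all correct points deleted. It has at most $D$ nonzero residuals. Given the subspaces, they are independent of the correct points. By (S), each such residual $q$ has absolute correlation at most $\|q\|\sqrt{10(\log d)/d}$ with every correct point, except with total probability $2DN_id^{-5}=o(1)$.

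For small $\delta$, this is less than $c_0\|q\|/\sqrt L$. The actual run therefore coincides with this one and selects no correct point. By averaging, we may fix subspaces with $\sigma_L\ge1/2$ for which this happens with probability tending to one. ∎

## F. Proof of Theorem 6

Write $\sigma=\sigma_L$ and $Y=X+Z$. We work on the events of Lemmas 3 and 4, and on one further event described next. For coefficient vectors $u,u'$, define
$$
[u,u']=\langle Xu,Xu'\rangle+\nu^2\langle u,u'\rangle,\qquad\Psi(u)=[u,u]^{1/2}.
$$

**Step 1: noise acts as a ridge penalty.** Condition on $X$, and let $J$ be a set of at most $K+m_0+1$ indices. By (G), except with probability $4e^{-c_0\eta^2D}$, both of the following hold:

- the singular values of $Z_J$ lie within $\eta\nu/5$ of $\nu$;
- the projection of $Z_J$ onto the span of $X_J$ has operator norm at most $\eta\nu/2$.

They imply $\big|\|Yu\|^2-\Psi(u)^2\big|\le\eta\Psi(u)^2$ for all $u$ supported on $J$. By polarization,
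$$
\big|\langle Yu,Yu'\rangle-[u,u']\big|\le\eta\,\Psi(u)\Psi(u') \tag{F.1}
$$
for all $u,u'$ supported on $J$. By the assumption on $D$ and a union bound, (F.1) holds for every such $J$ with probability at least $1-1/N$.

**Step 2: the number of iterations.** The residual is $q=Yu$, where $u=\mathbf e_j-\mathbf c$ and $\mathbf e_j$ is the $j$th coordinate vector. By (F.1), every $\|y_l\|^2\le2$, and $\|q\|^2\ge\nu^2/2$ through the first $K$ iterations.

Each iteration performed multiplies $\|q\|^2$ by at most $1-\lambda^2/2$. Performing $K$ iterations would thus give $\nu^2/2\le2e^{-K\lambda^2/2}$, contrary to the choice of $K$.

**Step 3: the final coefficients.** At termination put
$$
v=x_j-X\mathbf c_+\in S,\qquad E^2=\|Xu\|^2+\nu^2\|\mathbf c_-\|^2 .
$$
Since $Xu=v-X\mathbf c_-$, Lemma 3 gives $\|v\|\le4E/\sigma$.

Write $v=X\mathbf b$ as in Lemma 4, and set $u'=\mathbf b-\mathbf c_-$. Then $Xu'=Xu$. Also $\nu\|\mathbf b\|_2\le48\eta E$, because $\nu\le\eta\sigma$. Hence $\Psi(u')\le2E$ for small $\eta$, and
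$$
[u,u']=E^2+\nu^2\langle u,\mathbf b\rangle\ \ge\ E^2-48\eta\,\Psi(u)E .
$$

On the other hand, $q$ is orthogonal to $Y\mathbf c_-$, and $\|q\|\le2\Psi(u)$ by (F.1). The stopping rule gives
$$
\langle Yu,Yu'\rangle=\langle q,Y\mathbf b\rangle\le\lambda\|q\|\,\|\mathbf b\|_1\le96\eta\,\Psi(u)E .
$$

Comparing the last two displays through (F.1), we obtain
$$
E\le146\eta\,\Psi(u)\le146\eta\,(E+\nu\|u\|).
$$
For small $\eta$, this gives $E\le292\eta\nu\|u\|$. Therefore
$$
\|\mathbf c_-\|+\|v\|\le\frac E\nu+\frac{4E}\sigma\le C\eta\|u\|\le C\eta\,\big(1+\|\mathbf c_+\|+\|\mathbf c_-\|\big).
$$
Absorbing the last term into the left side completes the proof. ∎
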